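\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{cor}{{\sc Corollary}}[section]
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{defn}{{\sc Definition}}[section]
\newenvironment{proof}{\noindent {\bf \sl Proof\/}:\enspace}{\hfill $\blacksquare$ \vspace{12pt}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step $#1$:}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{\bf Exactly Optimal Finite Range Mechanisms\\ on Smooth Single-crossing Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller faces a buyer whose preference, not necessarily quasilinear, comes from a smooth single-crossing domain. Mechanisms with finite range are known to approximate the optimal revenue. We characterize, by a geometric condition on the demand curve, the priors for which they attain it on every such domain. For these priors all optimal mechanisms have finite range. The condition fails whenever the prior has a continuous density. However, it holds on a residual set of priors in the uniform metric on log-likelihood ratios. It also holds almost surely for a Dirichlet process with bounded base density. For the empirical distribution of $N$ draws from a positive Lipschitz density, optimal mechanisms use $O(N^{1/3})$ bundles in expectation, and this order is attained on some domains. With several independent buyers whose priors have full support and satisfy the condition, some optimal mechanism has finite range away from the extreme types.
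\end{abstract}

Key words: optimal mechanism, strategy-proof, finite range, single-crossing, ironing

\section{\bf Introduction}

A seller owns one object and trades with one buyer. An outcome is a bundle $(t,q)$, consisting of a payment and a probability of receiving the object. The buyer's preference over bundles is private, may display income effects, and belongs to a single-crossing domain. With linear preferences a posted price is optimal \citep{myer}. With nonlinear preferences the textbook solution has a continuum of bundles \citep{MuRo,MaRi}. \citet{Gos1,Gos3} gives a program for computing the best mechanism with a given finite number of bundles. \citet{Gos2} shows that such mechanisms approximate the revenue of every strategy-proof and individually rational mechanism. He deduces that a mechanism that is best among all those with finite range, if there is one, is optimal. This leaves open when there is one. Only then is the restriction to finite range exactly without loss.

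We answer this question for the class of smooth single-crossing domains. Smoothness is an assumption that \citet{Gos2} does not make. On the other hand, we allow arbitrary priors. Let types lie in $[0,1]$, and let $D(x)$ be the probability under the prior $\mu$ that the type is at least $x$. Let $S_K(\mu)$ be the set of types at which $D\geq 1/K$ and $D$ is touched from above by a parabola with leading coefficient $K$ and slope between $-K$ and $-1/K$. Our results are the following.

\begin{enumerate}
\item Every smooth domain has a constant $K$ such that, for every prior, optimal mechanisms separate types only at points of $S_K(\mu)$. Conversely, for every $K$ there is a smooth quasilinear domain on which they need at least $|S_K(\mu)|-1$ bundles. Thus a finite range is optimal on all smooth domains if and only if all the sets $S_K(\mu)$ are finite. We call such a prior granular (Theorem \ref{thm:main}, Corollary \ref{cor:char}).

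\item Fix a smooth domain and any prior. By changing the probability of each event by a factor between $1-\epsilon$ and $1+\epsilon$, one can make every optimal mechanism have $O(1/\epsilon)$ bundles. This survives all further changes by a fixed fraction of $\epsilon$. In the corresponding metric, granular priors are residual (Theorem \ref{thm:generic}, Corollary \ref{cor:generic}).

\item Place any countable list of weights, summing to one, at types drawn independently from a bounded density. The resulting prior is almost surely granular (Theorem \ref{thm:random}). For $N$ equal weights and a positive Lipschitz density, optimal mechanisms have $O(N^{1/3})$ bundles in expectation on each smooth domain, and the exponent is sharp (Theorem \ref{thm:sample}).

\item Suppose there are several independent buyers with smooth domains and granular priors of full support. For any closed feasible set and continuous cost, some optimal mechanism has finite range on every compact set of interior type profiles (Theorem \ref{thm:many}).
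\end{enumerate}

When utility is quasilinear and the type enters multiplicatively, the ironing procedure of \citet{myer} finds pooling intervals from the prior alone. For more general quasilinear preferences see \citet{NoSa} and \citet{Toikka}, where the intervals depend on the preferences. \citet{Hellwig} allows general priors and non-quasilinear preferences, and shows that interior mass points cause pooling. \citet{Sandmann} asks when sparse menus maximize profit, and \citet{BHM} obtain finite menus when the seller also controls the buyer's information. \citet{LNP} prove that optimal menus for several goods are generically infinite. They use the weak topology, the $L^1$ norm, and the uniform norm on continuous densities, all of which differ from our metric. To our knowledge, neither the characterization nor the generic and almost sure finiteness of optimal mechanisms has appeared before, even for quasilinear preferences.

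The characterization rests on two observations. First, replacing all types in an interval by one random representative raises revenue if the prior leans sufficiently towards the lower end of the interval. Second, one auxiliary minimization problem produces such intervals, and it depends on the preferences only through a constant. Several of our tools are borrowed. Pricing each increment of $q$ separately follows \citet{GLS} and \citet{Wilson}, and ironing by resampling appears in \citet{HaLu}. Theorem \ref{thm:random} is modelled on the local behavior of L\'evy processes of bounded variation \citep{Rogozin}. The exponent $1/3$ is familiar from concave majorants of empirical distributions \citep{Groen,KiPo}. The step from approximation to generic exactness has an analogue in ergodic optimization \citep{Contreras}.

Section \ref{sec:pre} sets up the model, Section \ref{sec:res} contains the results and their proofs, and Section \ref{sec:con} discusses their limits.

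\section{\bf Preliminaries}\label{sec:pre}

The set of bundles is $\mathbb{Z}=[0,\infty[\times[0,1]$. Preferences $R_\theta$ are indexed by types $\theta\in[0,1]$. We describe them ordinally, by their marginal rates of substitution.

\begin{defn}[Smooth Single-crossing Domain]\rm
Let $m(\theta,t,q)$ be a $C^2$ function on $[0,1]\times\Re\times[0,1]$. Suppose that $m$ and its first and second derivatives are bounded, that $\inf m>0$, and that $\inf m_\theta>0$. Let $T_\theta(\cdot\,;t,q)$ solve $T'(s)=m(\theta,T(s),s)$ with $T(q)=t$, and set
$$(t',q')\,R_\theta\,(t,q)\iff t'\leq T_\theta(q';t,q).$$
We call $\{R_\theta\}$ a {\bf smooth single-crossing domain}, in short a {\bf smooth domain}. It is {\bf quasilinear} if $m$ does not depend on $t$.
\end{defn}

\noindent The curves $T_\theta$ are the indifference curves. The preferences are continuous and monotone, and curves of distinct types meet at most once. For instance, take a $C^3$ utility function $u(\theta,t,q)$ with $u_t<0<u_q$ and $\partial_\theta(-u_q/u_t)>0$, for which the highest type has a finite willingness to pay for $q=1$. Individually rational bundles then lie in a compact rectangle, and $m=-u_q/u_t$ can be modified outside it to meet the bounds. An example with income effects is $(1+\theta)q-t-t^2$.

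\begin{defn}\rm
A {\bf mechanism} is a function $F=(t_F,q_F):[0,1]\rightarrow\mathbb{Z}$. It is {\bf strategy-proof} if $F(\theta)R_\theta F(\theta')$ for all $\theta,\theta'$, and {\bf individually rational} if $F(\theta)R_\theta(0,0)$ for all $\theta$. A {\bf prior} is a Borel probability measure $\mu$ on $[0,1]$. A mechanism is {\bf optimal} if it has both properties and maximizes $E[F]=\int t_F\,d\mu$ subject to them.
\end{defn}

\noindent We write $Rn(F)$ for the range of $F$. If $F$ is strategy-proof, then types with the same $q_F$ pay the same amount. Further, $q_F$ is nondecreasing. Indeed, if $\theta<\theta'$ and $q_F(\theta)>q_F(\theta')$, then $t_F(\theta)\leq T_\theta(q_F(\theta);F(\theta'))<T_{\theta'}(q_F(\theta);F(\theta'))$, so $\theta'$ would misreport.

The {\bf demand curve} of $\mu$ is $D(x)=\mu([x,1])$. It is nonincreasing and upper semicontinuous. An {\bf allocation rule} is a nondecreasing function $q:[0,1]\rightarrow[0,1]$. For $s\in\,]0,1]$, define the {\bf threshold} and the sales of the increment $s$ by
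$$\tau_q(s)=\inf\{\theta\mid q(\theta)\geq s\},\qquad G_q(s)=\mu(\{\theta\mid q(\theta)\geq s\}),$$
where $\inf\emptyset=1$. Note that $G_q(s)\leq D(\tau_q(s))$. Let $p_q$ be the absolutely continuous solution of
$$p_q'(s)=m(\tau_q(s),p_q(s),s),\qquad p_q(0)=0,$$
and put $F^q(\theta)=(p_q(q(\theta)),q(\theta))$. By Fubini's theorem the revenue of $F^q$, which we denote by $E[q]$, is
\begin{equation}\label{eq:rev}
E[q]=\int_0^1G_q(s)\,m(\tau_q(s),p_q(s),s)\,ds .
\end{equation}
The next lemma is a form of the standard implementability result; compare \citet{GuLa}.

\begin{lemma}\rm\label{lem:pay}
$(a)$ $F^q$ is strategy-proof and individually rational. $(b)$ Every strategy-proof and individually rational $F$ with $q_F=q$ satisfies $t_F\leq p_q\circ q$. $(c)$ If $q_k\rightarrow q$ pointwise, then $p_{q_k}\circ q_k\rightarrow p_q\circ q$ pointwise and boundedly. In particular, an optimal mechanism exists, and its allocation rule maximizes $E[q]$.
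\end{lemma}

\begin{proof}
$(a)$ We have $\tau_q(s)\leq\theta$ for $s\leq q(\theta)$, and $\tau_q(s)\geq\theta$ for $s>q(\theta)$. By the comparison theorem for differential equations, $p_q(s)\geq T_\theta(s;F^q(\theta))$ on both sides of $q(\theta)$. Thus $\theta$ weakly prefers $F^q(\theta)$ to every $(p_q(s),s)$, including $(0,0)$.

$(b)$ Let $\theta_j=j\theta/k$ for $j=0,\ldots,k$. Individual rationality gives $t_F(0)\leq T_0(q(0);0,0)$. Strategy-proofness gives $t_F(\theta_j)\leq T_{\theta_j}(q(\theta_j);F(\theta_{j-1}))$. Hence $t_F(\theta)$ is at most the value at $q(\theta)$ of the solution of the equation for $p_q$, with each threshold rounded up to one of the $\theta_j$. The rounding is at most $1/k$. By Gronwall's inequality this value tends to $p_q(q(\theta))$.

$(c)$ We have $\tau_{q_k}\rightarrow\tau_q$ at every continuity point $s<1$ of $\tau_q$. So $p_{q_k}\rightarrow p_q$ uniformly, by Gronwall's inequality. Existence follows from Helly's selection theorem.
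\end{proof}

\noindent The last definition concerns the prior only.

\begin{defn}[Granular Prior]\rm
For $K\geq1$, let $S_K(\mu)$ be the set of types $\theta$ such that $D(\theta)\geq1/K$ and, for some $\kappa\in[1/K,K]$,
\begin{equation}\label{eq:contact}
D(x)\leq D(\theta)-\kappa(x-\theta)+K(x-\theta)^2\qquad\text{for all }x\in[0,1].
\end{equation}
The prior is {\bf granular} if $S_K(\mu)$ is finite for every $K$.
\end{defn}

\section{\bf The Results}\label{sec:res}

\subsection{\bf The Characterization}

\begin{theorem}\rm\label{thm:main}
$(a)$ For every smooth domain there is $K$ such that, for every prior $\mu$, every optimal mechanism $F$ is constant on each interval disjoint from $S_K(\mu)$. In particular, $|Rn(F)|\leq2|S_K(\mu)|+1$.

\noindent $(b)$ For every $K\geq 1$ there is a smooth quasilinear domain such that, for every prior $\mu$, every optimal mechanism $F$ satisfies $|S_K(\mu)|\leq|Rn(F)|+1$.
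\end{theorem}

\begin{proof}
Steps $1$ to $5$ prove $(a)$. The constants $L$, $C_1$, $C$ and $A$ in these steps depend only on the domain.

\step{1} We compare the revenues of two allocation rules $q$ and $\tilde q$. Denote their thresholds and sales by $\tau,G$ and $\tilde\tau,\tilde G$. Write $m^s(x)=m(x,p_q(s),s)$. Let $y_s$ solve $y'(v)=m(\tilde\tau(v),y(v),v)$ with $y(s)=p_q(s)$, and put
$$J(s,r)=\exp\int_s^r m_t(\tilde\tau(v),y_s(v),v)\,dv,\qquad
\Lambda(s)=\int_{\{\tilde q\geq s\}}J(s,\tilde q(x))\,d\mu(x).$$
We claim that
\begin{equation}\label{eq:diff}
E[q]-E[\tilde q]=\int_0^1\Big\{\Lambda(s)\big[m^s(\tau(s))-m^s(\tilde\tau(s))\big]+\big[G(s)-\tilde G(s)\big]m^s(\tau(s))\Big\}ds.
\end{equation}
The number $J(s,r)$ is the derivative of the solution at $r$ with respect to its initial value at $s$. So the Lipschitz function $s\mapsto y_s(r)$ has derivative $J(s,r)[m^s(\tau(s))-m^s(\tilde\tau(s))]$ wherever $\tau$ and $\tilde\tau$ are continuous. Since $y_0(r)=p_{\tilde q}(r)$ and $y_r(r)=p_q(r)$,
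$$p_q(r)-p_{\tilde q}(r)=\int_0^rJ(s,r)\big[m^s(\tau(s))-m^s(\tilde\tau(s))\big]ds.$$
Set $r=\tilde q(x)$ and integrate against $\mu$. Adding $\int(p_q\circ q-p_q\circ\tilde q)\,d\mu=\int_0^1(G-\tilde G)p_q'\,ds$ gives (\ref{eq:diff}).

Fix $L\geq1$ such that $J$, $m$ and $m_\theta$ always lie in $[1/L,L]$. Then $\tilde G/L\leq\Lambda\leq L\tilde G$.

\step{2} We rule out very low and very high thresholds. Let $A>2L^3$. Let $c_-$ maximize $D(x)e^{x/A}$, and let $c_+$ maximize $D(x)e^{Ax}$. Comparison with $x=0$ gives $D(c_\pm)\geq e^{-A}$. We show that an optimal $q$ has $\tau(s)\in[c_-,c_+]$ for almost every $s$.

First let $\tilde q=0$ on $[0,c_-[$ and $\tilde q=q$ elsewhere. The integrand in (\ref{eq:diff}) vanishes if $\tau(s)\geq c_-$. If $h=c_--\tau(s)>0$, then $\tilde\tau(s)=c_-$, $\tilde G(s)=D(c_-)$ and $G(s)\leq D(c_-)e^{h/A}\leq D(c_-)(1+2h/A)$. The integrand is then at most $D(c_-)h(2L/A-1/L^2)<0$. By optimality, such $s$ form a null set.

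Next let $\tilde q=1$ on $[c_+,1]$ and $\tilde q=q$ elsewhere. Apply (\ref{eq:diff}) with the two rules interchanged, so that it expresses $E[\tilde q]-E[q]$. The integrand is nonnegative if $\tau(s)\leq c_+$. If $h=\tau(s)-c_+>0$, it is at least
$$-L^2G(s)h+\big[D(c_+)-G(s)\big]/L.$$
This is positive, because $D(c_+)\geq(1+Ah)G(s)$ and $D(c_+)>0$. Again such $s$ form a null set.

\step{3} We give a sufficient condition for pooling. Let $a<b$ and $D(a)>D(b)>0$. For a constant $C$ to be chosen below, suppose that for every $\theta\in\,]a,b[$,
\begin{equation}\label{eq:lean}
\frac{\mu([a,\theta[)}{\theta-a}>\big(1+C(b-a)\big)\Big(1+C\,\frac{\mu([a,b[)}{D(b)}\Big)\frac{\mu([\theta,b[)}{b-\theta}.
\end{equation}
Draw $\xi$ from $\mu$ conditioned on $[a,b[$. Given any allocation rule $q$, let $q^\xi$ equal $q(\xi)$ on $[a,b[$ and $q$ elsewhere. We show that
\begin{equation}\label{eq:pool}
\Ex_\xi\,E[q^\xi]\geq E[q],
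\end{equation}
with strict inequality if $\tau(s)\in\,]a,b[$ on a set of positive measure.

Apply (\ref{eq:diff}) with $\tilde q=q^\xi$, and average over $\xi$. The second term disappears, since $\Ex_\xi\tilde G=G$. The first term vanishes unless $\theta=\tau(s)$ lies in $[a,b[$, since otherwise $\tilde\tau(s)=\tau(s)$. Fix such an $s$. Then $\tilde\tau(s)=a$ if $q(\xi)\geq s$, and $\tilde\tau(s)=b$ otherwise. The first case has probability at most $\mu([\theta,b[)/\mu([a,b[)$. The second has probability at least $\mu([a,\theta[)/\mu([a,b[)$.

Let $J^0$ be the function $J$ for $\tilde q=q$, and put $B=\int_{[b,1]}J^0(s,q(x))\,d\mu(x)\geq D(b)/L$. We have $|\tilde\tau-\tau|\leq b-a$ everywhere. By Gronwall's inequality and the bounds on the second derivatives of $m$, the ratio $J/J^0$ lies in $[1/\rho,\rho]$, where $\rho=e^{C_1(b-a)}$. Enlarging $C_1$, the same holds for $m^s_\theta(x)/m^s_\theta(\theta)$ when $x\in[a,b]$. Hence $\Lambda(s)\leq\rho B+L\mu([a,b[)$ in the first case, and $\Lambda(s)\geq B/\rho$ in the second. The averaged integrand is therefore at most
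$$\frac{B\,m^s_\theta(\theta)}{\mu([a,b[)}\Big\{\rho^2\Big(1+L^2\frac{\mu([a,b[)}{D(b)}\Big)(\theta-a)\mu([\theta,b[)-\rho^{-2}(b-\theta)\mu([a,\theta[)\Big\}.$$
Take $C=\max\{L^2,e^{4C_1}\}$, so that $\rho^4\leq1+C(b-a)$. The last display is zero if $\theta=a$, and negative by (\ref{eq:lean}) if $\theta>a$. This proves the claim.

\step{4} We construct intervals that satisfy (\ref{eq:lean}). Fix $A=\max\{3L^3,2C\}$. For $\lambda>0$, let $M(\lambda)$ be the set of minimizers on $[0,1]$ of
$$\Phi_\lambda(x)=e^{-Ax}+\lambda D(x)^{-A},$$
and let $M=\bigcup_{\lambda>0}M(\lambda)$. The function $\Phi$ is jointly lower semicontinuous, and its minimum is finite and concave in $\lambda$. So $M(\cdot)$ is nonempty valued and has a closed graph. It is also decreasing: if $\lambda<\lambda'$, $x\in M(\lambda)$ and $x'\in M(\lambda')$, then $x'\leq x$. Indeed, adding the two optimality inequalities gives $D(x')\geq D(x)$, and then $x'>x$ would give $\Phi_\lambda(x')<\Phi_\lambda(x)$.

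It follows that the part of $M$ between any two of its points is compact. So a type outside $M$ that lies between two points of $M$ belongs to a {\bf gap}. By this we mean a nonempty interval $]a,b[$ disjoint from $M$ with $a,b\in M$. We prove two facts.

\medskip\noindent $(i)$ {\it Every gap satisfies} (\ref{eq:lean}). Consider the set of $\lambda$ for which $M(\lambda)$ meets $[0,a]$, and the set for which it meets $[b,1]$. They are nonempty, closed in $]0,\infty[$, and cover it. So some $\lambda$ is in both. Since $M(\cdot)$ is decreasing, $a,b\in M(\lambda)$. Thus $D(a)>D(b)>0$, and $\Phi_\lambda(\theta)>\Phi_\lambda(a)=\Phi_\lambda(b)$ for $\theta\in\,]a,b[$. Put
$$u=\theta-a,\quad v=b-\theta,\quad \alpha=\frac{\mu([a,\theta[)}{D(\theta)},\quad\beta=\frac{\mu([\theta,b[)}{D(b)},\quad \eta=\frac{e^{-A\theta}D(\theta)^A}{\lambda}.$$
The two strict inequalities read
$$1-(1+\alpha)^{-A}>\eta(e^{Au}-1),\qquad (1+\beta)^A-1<\eta(1-e^{-Av}).$$
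For $z\geq0$ we have $e^z-1\geq z(1+z/2)$ and $1-e^{-z}\leq z/(1+z/2)$. Also $(1+\alpha)^{-A}\geq e^{-A\alpha}$ and, as $A\geq2$,
$$(1+\beta)^A-1\geq A\beta\Big(1+\frac{(A-1)\beta}{2}\Big)\geq A\,\frac{\mu([\theta,b[)}{D(\theta)}\Big(1+\frac{A\beta}{2}\Big).$$
Substituting these bounds gives
$$\frac{\mu([a,\theta[)}{u}>\eta D(\theta)\Big(1+\frac{Au}2\Big)\Big(1+\frac{A\alpha}2\Big),\qquad
\eta D(\theta)>\frac{\mu([\theta,b[)}{v}\Big(1+\frac{Av}2\Big)\Big(1+\frac{A\beta}2\Big).$$
Now (\ref{eq:lean}) follows, because $A/2\geq C\geq1$, $u+v=b-a$ and $\alpha+\beta+\alpha\beta=\mu([a,b[)/D(b)$.

\medskip\noindent $(ii)$ {\it If $0<\lambda_1\leq\lambda\leq\lambda_2$, then $M(\lambda)\subseteq S_K(\mu)$, with $K$ depending only on $A,\lambda_1,\lambda_2$.} Let $\theta\in M(\lambda)$. Comparison with $x=0$ gives $D(\theta)^{-A}\leq1+1/\lambda_1$. For every $x$,
$$D(x)^{-A}\geq g(x):=D(\theta)^{-A}+(e^{-A\theta}-e^{-Ax})/\lambda.$$
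For $|x-\theta|\leq\delta:=\lambda_1/(2A)$ we have $g(x)\geq1/2$, and so $D\leq g^{-1/A}$. On this range the second derivative of $g^{-1/A}$ is bounded in terms of $A$ and $\lambda_1$. At $\theta$ this function has value $D(\theta)$ and derivative $-\kappa$, where $\kappa=e^{-A\theta}D(\theta)^{A+1}/\lambda$ is bounded above and away from zero. Taylor's theorem gives (\ref{eq:contact}) for $|x-\theta|\leq\delta$ and $K$ large. For the other $x$, (\ref{eq:contact}) holds as soon as $K\delta^2\geq1+\kappa$.

\step{5} We complete the proof of $(a)$. Let $c$ be $c_-$ or $c_+$, so that $c$ maximizes $D(x)e^{\gamma x}$ with $\gamma=1/A$ or $\gamma=A$. For $\lambda=e^{-Ac}D(c)^A/\gamma$,
$$\Phi_\lambda(x)\geq e^{-Ac}\big(e^{-A(x-c)}+\gamma^{-1}e^{A\gamma(x-c)}\big)\geq e^{-Ac}(1+\gamma^{-1})=\Phi_\lambda(c).$$
So $c\in M(\lambda)$, and $\lambda\in[e^{-A-A^2}/A,\,A]$. Since $M(\cdot)$ is decreasing, $(ii)$ gives $M\cap[c_-,c_+]\subseteq S_K(\mu)$, with $K$ depending only on the domain.

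Let $F$ be optimal and $q=q_F$. By Step $2$, almost all thresholds lie in $[c_-,c_+]$. By Step $3$ and $(i)$, almost all of them avoid the countably many gaps. Hence $\tau(s)\in S_K(\mu)$ for almost every $s$. If $q(x)<q(x')$, then $\tau(s)\in[x,x']$ for all $s\in\,]q(x),q(x')[$, and so $[x,x']$ meets $S_K(\mu)$. This proves $(a)$.

\step{6} We prove $(b)$. Now let $A=5K^3$ and $H=-\log D$. Take $\theta\in S_K(\mu)$, with $\kappa$ as in (\ref{eq:contact}), and put $\eta=\kappa/D(\theta)\in[1/K,K^2]$. Since $-\log z\geq1-z$, we have $H(\theta+h)-H(\theta)\geq\eta h-K^2h^2$. We claim that, whenever $h\neq0$ and $\theta+h\in[0,1]$,
$$H(\theta+h)-H(\theta)>\frac{\eta}{A}(1-e^{-Ah}).$$
For $h\leq2/A$ this follows from $\eta A/4>K^2$ and the inequality $1-e^{-z}\leq z-z^2/4$, valid for $z\leq2$. At $h=2/A$ the left side already exceeds $\eta/A$. As $H$ is nondecreasing, the claim holds for larger $h$ too. It says that $\theta$ is the unique maximizer of $D(x)\exp(-\lambda e^{-Ax})$ for
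$$\lambda=\eta e^{A\theta}/A\in[1/(KA),\,K^2e^A/A].$$
Choose a positive increasing affine function $\lambda(s)$ on $[0,1]$ whose values on $]0,1[$ include this interval. Define a smooth quasilinear domain, which does not depend on $\mu$, by
$$m(x,s)=\exp\big(-\lambda(s)e^{-Ax}\big).$$
The maximizers of $D(x)m(x,s)$ form a correspondence in $s$ with a closed graph. Every selection $x(s)$ from it is nondecreasing, since $\log m$ has strictly increasing differences. The rule $q^*(\theta)=\sup\{s\mid x(s)\leq\theta\}$, with $\sup\emptyset=0$, satisfies $\{q^*\geq s\}=[x(s),1]$ for almost every $s$. By (\ref{eq:rev}) it earns $\int_0^1\max_xD(x)m(x,s)\,ds$.

Since $G_q\leq D\circ\tau_q$, the threshold $\tau_q(s)$ of any optimal rule $q$ must then be a maximizer for almost every $s$. Each $\theta\in S_K(\mu)$ is the unique maximizer at some $s_0\in\,]0,1[$. Approaching $s_0$ from both sides, the closed graph and the monotonicity of $\tau_q$ give $\tau_q(s_0)=\theta$. Finally, $\tau_q$ takes at most one more value than $q$ does.
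\end{proof}

\noindent Together, the two parts give the characterization.

\begin{cor}\rm\label{cor:char}
The following are equivalent for a prior $\mu$.
\begin{enumerate}
\item $\mu$ is granular.
\item On every smooth domain, every optimal mechanism has finite range.
\item On every smooth quasilinear domain, some optimal mechanism has finite range.
\end{enumerate}
\end{cor}

\subsection{\bf Perturbed Priors}

For priors $\mu$ and $\nu$, let $d(\mu,\nu)$ be the least $r\geq0$ with $e^{-r}\mu\leq\nu\leq e^r\mu$, and $\infty$ if there is none. This is the essential supremum of $|\log(d\nu/d\mu)|$. It does not depend on how types are labelled. The priors at finite distance from $\mu$ form a complete metric space, isometric to a closed subset of $L^\infty(\mu)$. They are all non-atomic, or of full support, if $\mu$ is. So the next two results also hold within the class of priors used by \citet{Gos2}.

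\begin{theorem}\rm\label{thm:generic}
Let $\mu$ be any prior, $K\geq1$ and $0<\epsilon\leq1/2$. There are a prior $\nu$ with $(1-\epsilon)\mu\leq\nu\leq(1+\epsilon)\mu$ and a set $X$ of at most $201K^3/\epsilon$ types such that
$$d(\nu,\nu')\leq\frac{\epsilon}{20K^2}\quad\Longrightarrow\quad S_K(\nu')\subseteq X.$$
\end{theorem}

\begin{proof}

\step{1} We construct $X$ and $\nu$. Put $\gamma=\epsilon/(20K^2)$ and $k=\lceil10K/\gamma\rceil$. For $j=0,\ldots,k$, let $x_j$ maximize $D(x)+j\gamma x-2Kx^2$. Then $0=x_0\leq x_1\leq\cdots\leq x_k$. Let $X$ consist of these points.

On each nonempty cell $[a,b[\,=[x_j,x_{j+1}[$, of mass $w=\mu([a,b[)$, define
$$\nu([a,x[)=\Gamma\big(\mu([a,x[)\big),\qquad\Gamma(y)=y+\epsilon\min\{y,w-y\}.$$
On $[x_k,1]$ let $\nu=\mu$. The map $\Gamma$ fixes $0$ and $w$ and has slopes $1\pm\epsilon$. So $\nu$ is a prior within the required bounds.

\step{2} Let $d(\nu,\nu')\leq\gamma$ and $\theta\in S_K(\nu')$, with slope $\kappa$ in (\ref{eq:contact}). Suppose that $\theta\in\,]a,b[$ for a cell $[a,b[\,=[x_j,x_{j+1}[$. Put
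$$h=b-a,\qquad\alpha=\frac{\mu([a,\theta[)}{\theta-a},\qquad\beta=\frac{\mu([\theta,b[)}{b-\theta},$$
and let $\alpha_1,\beta_1$ be the same ratios for $\nu$. The choice of $a$ and $b$ gives $\alpha\geq j\gamma-2K(a+\theta)$ and $\beta\leq(j+1)\gamma-2K(\theta+b)$. By construction $\alpha_1\geq\alpha$ and $\beta_1\leq\beta$, and either $\alpha_1=(1+\epsilon)\alpha$ or $\beta_1=(1-\epsilon)\beta$. Hence
\begin{equation}\label{eq:g1}
\alpha_1-\beta_1\geq2Kh-\gamma+\tfrac{\epsilon}{2}\min\{\alpha_1,\beta_1\}.
\end{equation}
Now apply (\ref{eq:contact}) for $\nu'$ at $x=a$ and $x=b$, and use $e^{-\gamma}\nu'\leq\nu\leq e^\gamma\nu'$. This gives
\begin{equation}\label{eq:g2}
\alpha_1\leq\kappa+K(\theta-a)+4K\gamma,\qquad\beta_1\geq\kappa-K(b-\theta)-K\gamma.
\end{equation}
From (\ref{eq:g1}) and (\ref{eq:g2}) we obtain both
$$Kh+\tfrac\epsilon2\min\{\alpha_1,\beta_1\}\leq6K\gamma\quad\text{and}\quad\min\{\alpha_1,\beta_1\}\geq\beta_1-\gamma\geq1/K-Kh-2K\gamma.$$
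Therefore $\epsilon/(2K)\leq7K\gamma$, which contradicts the choice of $\gamma$.

Finally suppose that $\theta>a:=x_k$. Then $\alpha_1=\alpha\geq k\gamma-4K\geq6K$. This contradicts the first inequality in (\ref{eq:g2}), which still applies. Thus $\theta\in X$.
\end{proof}

\begin{cor}\rm\label{cor:generic}
On each smooth domain, the priors for which every optimal mechanism has finite range contain a set that is open and dense for $d$. The granular priors contain a dense countable intersection of open sets.
\end{cor}

\begin{proof}
By Theorem \ref{thm:generic}, the interior of $\{\mu\mid S_K(\mu)\text{ is finite}\}$ is dense for every $K$. The first claim follows from Theorem \ref{thm:main}$(a)$. The sets $S_K(\mu)$ increase with $K$, so the second follows from Baire's theorem, taking integer $K$.
\end{proof}

\subsection{\bf Random Priors}

The next theorem needs no topology on priors. It covers the Dirichlet process with a bounded base density, by the representation in \citet{Seth}. If the density and infinitely many weights are positive, then almost surely the types of positive probability are dense in $[0,1]$. Even so, the seller offers only finitely many bundles.

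\begin{theorem}\rm\label{thm:random}
Let $\xi_1,\xi_2,\ldots$ be independent draws from a bounded density on $[0,1]$. Let $w_1,w_2,\ldots$ be nonnegative weights that sum to one and are either fixed or independent of the draws. Then $\mu=\sum_jw_j\delta_{\xi_j}$ is almost surely granular. Thus, with probability one, all optimal mechanisms on all smooth domains have finite range.
\end{theorem}

\begin{proof}
Condition on the weights and fix an integer $K$. Let $B$ bound the density, and put $c=1/(2K)$ and $h_0=\min\{1/(2B),1/(2K^2)\}$. Every $\theta\in S_K(\mu)$ satisfies
\begin{equation}\label{eq:steep}
\mu([\theta,\theta+h[)\geq ch\qquad\text{for }0<h\leq h_0.
\end{equation}
This follows from (\ref{eq:contact}) if $\theta+h\leq1$, and from $D(\theta)\geq1/K$ otherwise.

Fix $u\in[0,1[$ and $\delta>0$. Let $V_j=\xi_j-u$ modulo $1$, and
$$Y(s)=cs-\sum_jw_j1\{V_j\leq s\}.$$
If $S_K(\mu)$ meets $[u,u+\delta]$, then $Y\leq\delta$ on $[0,h_0]$ by (\ref{eq:steep}). We bound the probability of this event.

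On $[0,h_0]$ each $V_j$ has hazard rate at most $2B$. So for $\lambda>0$ the processes
$$\exp\big(-\lambda w_j1\{V_j\leq s\}+2B(1-e^{-\lambda w_j})s\big)$$
are independent positive submartingales. Their product converges uniformly and is a submartingale as well. By dominated convergence, $\lambda^{-1}\sum_j(1-e^{-\lambda w_j})\rightarrow0$ as $\lambda\rightarrow\infty$. Fix $\lambda$ with $\lambda c\geq1+2B\sum_j(1-e^{-\lambda w_j})$. Then $e^{\lambda Y(s)-s}$ is a bounded right-continuous submartingale on $[0,h_0]$ that starts at $1$.

Let $\sigma$ be the first time at which $Y\geq2\delta$, or $h_0$ if there is no such time in $[0,h_0]$. As $Y$ has no upward jumps, $Y(\sigma)\leq2\delta$. Optional stopping gives
$$1\leq e^{2\lambda\delta}\,\Ex e^{-\sigma}\leq e^{2\lambda\delta}\big(1-(1-e^{-h_0})\Pr(\sigma=h_0)\big).$$
So $S_K(\mu)$ meets $[u,u+\delta]$ with probability at most $2\lambda\delta/(1-e^{-h_0})$.

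Divide $[0,1]$ into $k$ intervals of length $\delta=1/k$. The expected number of them that meet $S_K(\mu)$ is at most $2\lambda/(1-e^{-h_0})$, whatever $k$ is. By Fatou's lemma, $S_K(\mu)$ is almost surely finite.
\end{proof}

\noindent For an empirical distribution finiteness is clear, and the question is how many bundles are used.

\begin{theorem}\rm\label{thm:sample}
Let $\mu_N$ be the empirical distribution of $N$ independent draws from a positive Lipschitz density $f$ on $[0,1]$. Let $F_N$ be any measurably chosen optimal mechanism for $\mu_N$. On every smooth domain, $\Ex|Rn(F_N)|=O(N^{1/3})$. Moreover, there are a smooth quasilinear domain and $c>0$, both depending on $f$, such that $\Ex|Rn(F_N)|\geq cN^{1/3}$ for all large $N$.
\end{theorem}

\begin{proof}
The distribution function of $f$ and its inverse have positive Lipschitz derivatives. By Taylor's theorem, relabelling types by either map sends $S_K$ into the set $S_{K'}$ of the relabelled prior, where $K'$ depends only on $K$ and $f$. So we may assume that $f$ is uniform. By Theorem \ref{thm:main}, it is enough to bound $\Ex|S_K(\mu_N)|$ from above for every $K$, and from below for $K=6$. Here $N$ is large, and $C$ denotes constants that depend only on $K$.

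\step{1} Let $W_k$ be a random walk with $W_0=0$ and independent, identically distributed, integrable increments. The formula of \citet{Kac} states that $\Ex\max_{0\leq k\leq n}W_k=\sum_{k=1}^n\Ex W_k^+/k$. Subtracting consecutive cases and reversing the increments gives $\Ex(\min_{1\leq k\leq n+1}W_k)^+=\Ex W_{n+1}^+/(n+1)$. Restrict the left side to the event that $W_k\geq W_1$ for $2\leq k\leq n+1$, which is independent of $W_1$. We get
\begin{equation}\label{eq:kac}
\Ex W_1^+\cdot\Pr(W_1,\ldots,W_n\geq0)\leq\frac{\Ex W_{n+1}^+}{n+1}.
\end{equation}

\step{2} We prove the upper bound. By (\ref{eq:steep}), $S_K(\mu_N)$ consists of sample points. Represent the order statistics as $\xi_{(j)}=(X_1+\cdots+X_j)/\Sigma$, where the $X_i$ are independent exponential variables with mean one and $\Sigma=X_1+\cdots+X_{N+1}$. As $D\geq1/K$ on $S_K(\mu_N)$, only indices with $N-j\geq N^{2/3}$ matter. Fix such a $j\geq2$ and let $n=\min\{j-1,\lfloor N^{2/3}\rfloor\}$. We show that
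\begin{equation}\label{eq:one}
\Pr\big(\xi_{(j)}\in S_K(\mu_N)\big)\leq C/n.
\end{equation}
Summing over $j$ then gives $\Ex|S_K(\mu_N)|\leq C(\log N+N^{1/3})$. In proving (\ref{eq:one}) we may assume that $n$ is large.

For $k\leq n$ let $U_k=X_{j+1}+\cdots+X_{j+k}$ and $V_k=X_j+\cdots+X_{j-k+1}$. These two walks are independent. By Chebyshev's inequality, outside an event of probability $C/n$ we have $N/2\leq\Sigma\leq2N$ and $U_n,V_n\leq2n$. Suppose that these bounds hold and that $\xi_{(j)}\in S_K(\mu_N)$, with slope $\kappa$. Put $y=\Sigma/(\kappa N)\in[1/(2K),2K]$. Apply (\ref{eq:contact}) at $x=\xi_{(j\pm k)}$, and use $n/N\leq1/\sqrt n$. This gives
$$U_k\big(1-4K^2/\sqrt n\big)\leq yk\leq V_k\big(1+4K^2/\sqrt n\big)\qquad\text{for all }k\leq n.$$
Round $y$ to $1+l/\sqrt n$, with $l$ an integer. Then for all $k\leq n$,
\begin{equation}\label{eq:walks}
\Big(1+\frac{l+C}{\sqrt n}\Big)k-U_k\geq0\qquad\text{and}\qquad V_k-\Big(1+\frac{l-C}{\sqrt n}\Big)k\geq0.
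\end{equation}
For the values of $l$ that can arise, both coefficients of $k$ lie in $[1/(4K),3K]$. So both walks in (\ref{eq:walks}) have $\Ex W_1^+\geq1/C$. Let
$$Z=\frac{\sqrt n}{n+1}\sum_{i=1}^{n+1}(X_i-1),\qquad\varphi(l)=\Ex(l+C+|Z|)^+.$$
By (\ref{eq:kac}) and independence, the probability of (\ref{eq:walks}) for a given $l$ is at most $C\varphi(l)\varphi(-l)/n$. The fourth moment of $Z$ is bounded uniformly in $n$. So for $l\geq0$ we have $\varphi(l)\leq C(1+l)$ and $\varphi(-l)\leq C(1+l)^{-3}$. Summing over $l$ proves (\ref{eq:one}).

\step{3} We prove the lower bound by the localization argument of \citet{KiPo}. Let $Y(x)=D(x)+x$. For $z\in[1/4,1/2]$, let $\theta_z$ be the smallest maximizer of $Y(x)-(x-z)^2$. Then (\ref{eq:contact}) holds at $\theta_z$ with $\kappa=1-2(\theta_z-z)$. So $\theta_z\in S_6(\mu_N)$ whenever $|\theta_z-z|\leq1/4$ and $D(3/4)\geq1/6$.

The process $(\mu_N([z,z+s])-s)/(1-s)$ is a martingale for $0\leq s\leq1-z$, and so is its counterpart to the left of $z$. Doob's inequality gives $\Ex\sup_{|x-z|\leq r}(Y(x)-Y(z))^2\leq Cr/N$. If $r<|\theta_z-z|\leq2r$, then $Y(\theta_z)-Y(z)\geq r^2$, so this event has probability at most $C/(Nr^3)$. Summing over $r,2r,4r,\ldots$, we find $r=CN^{-1/3}$ with $\Pr(|\theta_z-z|>r)\leq1/4$.

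Hence each $z\in[1/4,1/2]$ is within $r$ of $S_6(\mu_N)$ with probability at least $1/2$. Integrating over $z$ gives $2r\,\Ex|S_6(\mu_N)|\geq1/8$.
\end{proof}

\noindent Step $3$ also shows that the order $1/\epsilon$ in Theorem \ref{thm:generic} is sharp. Let $\nu$ have a density between $1-\epsilon$ and $1+\epsilon$, with $\epsilon\leq1/4$. Then $Y$ is $\epsilon$-Lipschitz, so $|\theta_z-z|\leq\epsilon$, and therefore $|S_6(\nu)|\geq1/(8\epsilon)$.

\subsection{\bf Several Buyers}

Now let there be $n\geq1$ buyers. Buyer $i$ has her own smooth domain and a prior $\mu_i$, and types are independent. Let $Q\subseteq[0,1]^n$ be a nonempty closed set of feasible allocations, and let $c:Q\rightarrow\Re$ be a continuous cost. A single object corresponds to $Q=\{q\mid\sum_iq_i\leq1\}$ and $c=0$. A mechanism is a Borel map $F=(t_i,q_i)_{i\leq n}$ from $[0,1]^n$ to $\mathbb{Z}^n$ with $(q_1,\ldots,q_n)\in Q$. We require it to be strategy-proof and individually rational for each buyer, whatever the others report. It is optimal if it maximizes the expectation of $\sum_it_i-c(q)$.

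\begin{theorem}\rm\label{thm:many}
Suppose that every $\mu_i$ is granular and has full support. Then there is an optimal mechanism whose restriction to $[\delta,1-\delta]^n$ has finite range for every $\delta\in\,]0,1/2[$.
\end{theorem}

\begin{proof}

\step{1} Let $M_i$ be the set $M$ constructed for buyer $i$ in Step $4$ of the proof of Theorem \ref{thm:main}. By full support, the minimizers of $\Phi_\lambda$ tend to $0$ as $\lambda\rightarrow\infty$, and to $1$ as $\lambda\rightarrow0$. So the points of $M_i\cap[\delta,1-\delta]$ arise from a compact range of $\lambda$. They are finitely many, by fact $(ii)$ and granularity.

Thus the intervals $[a,b[$, where $]a,b[$ is a gap of $M_i$, cover $]0,1[$, and finitely many of them cover $[\delta,1-\delta]$. Call them the cells of buyer $i$. If $0$ or $1$ is not covered, let it be a cell by itself. It suffices to find an optimal mechanism that depends only on the cells of the reports.

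\step{2} Let $q:[0,1]^n\rightarrow Q$ be Borel, with $q_i$ nondecreasing in $\theta_i$. Lemma \ref{lem:pay} gives the largest admissible payments. They are Borel, being limits of the finite recursions in its proof. Let $\Pi(q)$ be the resulting profit. By Lemma \ref{lem:pay}$(c)$, $\Pi$ is continuous along pointwise convergent sequences.

Take a cell $[a,b[$ of buyer $i$, and draw $\xi$ from $\mu_i$ conditioned on it. Define $q^\xi$ by replacing each report of buyer $i$ in this cell by $\xi$. Averaged over $\xi$, her modified report has law $\mu_i$ and is independent of the other types. So the expected cost and the expected payments of the other buyers do not change. Her own expected payment does not fall, by (\ref{eq:pool}) applied at each profile of the other types. Hence $\Pi(q^\xi)\geq\Pi(q)$ for some $\xi$.

Do this in turn for all the countably many cells of all buyers. At each profile the resulting allocations are eventually constant. Their limit depends only on cells and earns at least $\Pi(q)$.

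\step{3} There are countably many profiles of cells, and $Q$ is compact. By a diagonal argument, $\Pi$ attains its maximum among the rules that depend only on cells. By Step $2$, the maximizer is optimal among all rules. Its payments also depend only on cells.
\end{proof}

\section{\bf Concluding Remarks}\label{sec:con}

Whether a finite range is exactly optimal on all smooth single-crossing domains is decided by the demand curve, and the answer is the same with or without income effects. We close with three limits of the results.

First, no prior with a continuous density $f$ is granular. Let $z$ range over a nondegenerate compact interval in $]0,1[$ on which $f>0$. For large $K$, a maximizer $\theta$ of $D(x)-K(x-z)^2$ is interior and lies in $S_K(\mu)$ with $\kappa=f(\theta)$. It determines $z$, since $z=\theta+f(\theta)/(2K)$. So $S_K(\mu)$ is infinite. This agrees with the textbook continuum of bundles. It also shows that Corollary \ref{cor:generic} depends on a metric that admits discontinuous perturbations. We make no genericity claim for the topologies of \citet{LNP}.

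Second, smoothness cannot be dropped from Corollary \ref{cor:generic}. Consider the quasilinear single-crossing domain with
$$m(\theta,s)=\exp\big(\theta/10+10\min\{\theta,(1+s)/4\}\big).$$
Lemma \ref{lem:pay} and (\ref{eq:rev}) remain valid, since $m$ is Lipschitz and strictly increasing in $\theta$. A prior within distance $1/2$ of the uniform prior has hazard rate at least $1/e$ on $[0,1[$, and at most $2e$ on $[0,1/2]$. So $D(\theta)m(\theta,s)$ has the unique maximizer $\theta=(1+s)/4$. As in Step $6$ of the proof of Theorem \ref{thm:main}, every optimal mechanism has infinite range, for every prior in this ball.

Third, the extreme types in Theorem \ref{thm:many} cannot in general be included. Take one object and two buyers with utility $(1+\theta)q-t$ and the same non-atomic prior of full support. The ironed virtual value of \citet{myer} tends to $2$ at the top type and is less than $2$ below it. An optimal auction almost surely awards the object to a buyer with the higher ironed virtual value, when that value is positive. Its payments therefore come arbitrarily close to $2$ from below, so its range is infinite.

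\end{document}
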